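# Network Cournot Games With Affine Prices: The 2/3 Efficiency Bound Survives Two Rounds of Arrivals but Not Three

Claude

*Autonomous unpublished manuscript*

*Abstract*—Johari and Tsitsiklis proved that marginal cost pricing of user-chosen path rates retains 2/3 of the optimal surplus when marginal costs are affine, utilities are concave, and all users move at once. We determine how far the last assumption can be relaxed. Suppose that $N$ users commit to their rates in $T$ successive rounds, observe the earlier rounds, and pay the final prices. For $T=2$, every pure subgame perfect equilibrium on every network still retains 2/3. For each fixed $T\ge3$, the worst case fraction is $\Theta(N^{-(T-2)})$. There are also three-round networks in which such equilibria exist and *all* of them retain only a fraction $O(N^{-1/3})$. Our examples use linear utilities, for which we show that a single link retains 2/3 with any number of rounds.

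*Index Terms*—Congestion pricing, Cournot games, efficiency loss, subgame perfect equilibrium.

## I. INTRODUCTION

This paper studies how the order in which users enter a network affects the efficiency of congestion pricing. We work with the mechanism of Johari and Tsitsiklis [1], in which users select a rate on each of their paths and each link charges its marginal cost. Efficiency is measured by *aggregate surplus*, the total utility minus the total cost.

For concave utilities and affine marginal costs, [1] shows that every Nash equilibrium attains 2/3 of the optimal surplus. The bound is proved for one link and then transferred to networks. The authors point out that the transfer works for any single-link bound, even one proved only for linear utilities. Later work has varied the cost functions and the pricing rule [2]–[4]. All of these analyses let users move simultaneously. However, a user who reserves a rate before others arrive can anticipate their reactions as well as the price.

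We keep the mechanism and assumptions of [1], but let each of $N$ users commit to its rates in one of $T$ rounds. For pure subgame perfect equilibria we prove the following.

1. With two rounds, the bound 2/3 holds on every network (Theorem 3).
2. For fixed $T\ge3$, the worst case efficiency is $\Theta(N^{-(T-2)})$. If $T$ is unrestricted, it is $2^{-\Theta(N)}$ (Theorem 4 and Corollary 6).
3. Selecting the best equilibrium does not restore a constant. Some three-round networks have equilibria, all of efficiency $O(N^{-1/3})$ (Theorem 7).
4. On a single link with linear utilities, the bound 2/3 holds for every $T$ (Theorem 1).

Our examples have linear utilities, so the transfer from links to networks fails at three rounds. The guarantees apply to whichever equilibria exist. For the examples we also prove existence.

Quantity competition in stages is classical; see [5]–[7]. For identical firms in one linear market, with $N_t$ firms in round $t$, output falls short of the competitive level by the fraction $1/\prod_t(N_t+1)$ [7]. In that setting, extra rounds help. A similar product governs our worst case, with the opposite effect. Xu *et al.* [8] study the efficiency of a different two-stage network game, in which the follower is a market maker.

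Worst case analysis of subgame perfect equilibria was proposed by Paes Leme, Syrgkanis, and Tardos [9]. Unbounded losses are known for sequential auctions [10] and for unsplittable routing with affine delays [11]. Those models have indivisible goods or routes, whereas here every payoff is concave in the user's own rates. We know of no earlier bounds for the network mechanism of [1] in terms of the number of rounds.

Section II defines the game and treats one link. Section III proves the guarantees for networks, and Section IV constructs the examples.

## II. A SINGLE LINK

Each user $n$ has a utility function $U_n$, and each link has a cost function. We assume the following throughout.

*Assumption 1:* Each $U_n$ is concave, nondecreasing, and continuously differentiable on $[0,\infty)$, with $U_n(0)=0$.

*Assumption 2:* A link with load $f$ has cost $af^2/2+bf$ and charges the price $af+b$. The *slope* $a>0$ and the *intercept* $b\ge0$ may depend on the link.

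On a single link, user $n$ chooses a rate $x_n\ge0$ and receives the payoff $U_n(x_n)-x_n(af+b)$, where $f=\sum_m x_m$. We write $W$ for the aggregate surplus of an outcome and $W^*$ for its maximum over all rate vectors.

The users are partitioned into rounds $1,\dots,T$, some of which may be empty. Users in one round move simultaneously, after seeing all earlier rates. Payments are computed after round $T$. A strategy assigns a choice to each history of earlier choices. An *equilibrium* is a pure strategy profile in which no user can gain by deviating after any history. Thus $T=1$ is the game of [1].

Any user can obtain zero by sending nothing. Hence, **in the equilibrium play following any history, every user who has yet to move receives a nonnegative payoff.** We use this fact repeatedly.

*Theorem 1:* Suppose that Assumptions 1 and 2 hold, that there is one link, and that all utilities are linear. For any number of rounds, every equilibrium satisfies $W\ge\frac23W^*$.

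*Proof:* Rescale rates so that $a=1$, and write $U_n(x)-bx=v_nx$. Let $f$ be the equilibrium load, so that user $n$ has payoff $(v_n-f)x_n$. Let $X_t$ and $\Pi_t$ be the total rate and total payoff of the users in rounds $t,\dots,T$. Let $h_t$ be the maximum of zero and their margins $v_n-f$. We show by backward induction that

$$\Pi_t\ge h_t^2. \tag{1}$$

Both sides vanish for $t=T+1$. Assume (1) for $t+1$ and put $h=h_{t+1}$. If $h_t=h$, then (1) follows because payoffs are nonnegative. Otherwise some user $n$ in round $t$ has margin $h_t>h$.

Fix $u\ge h$, and let this user add $u+X_{t+1}$ to its rate. The load after round $t$ becomes $f+u$. The final load is then at most $f+u$, since a later user with a positive rate has a nonnegative payoff only if the final load is at most $f+h$. The deviation is unprofitable, so

$$h_tx_n\ge(h_t-u)(x_n+u+X_{t+1}). \tag{2}$$

If $h=0$, then (2) gives $x_n\ge h_t-u$ for $0<u<h_t$. Hence $h_tx_n\ge h_t^2$.

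If $h>0$, then $hX_{t+1}\ge\Pi_{t+1}\ge h^2$, so $X_{t+1}\ge h$. Taking $u=h$ in (2) gives $x_n\ge2(h_t-h)$, and hence $h_tx_n\ge h_t^2-h^2$.

In both cases (1) follows. Finally, $W=\Pi_1+f^2/2$ and $W^*\le(f+h_1)^2/2$, so

$$\tfrac32W-W^*\ge(h_1-f/2)^2\ge0. \qquad\square$$

The constant is tight as $N\to\infty$, because it is already tight for one round and linear utilities [1, Th. 3].

## III. GENERAL NETWORKS

As in [1], a path is a nonempty set of links, and each user has finitely many paths. User $n$ chooses a vector $y_n\ge0$ of path rates, and its utility is $U_n$ evaluated at their sum. Let $d_n$ be the vector of link loads produced by $y_n$, and let $f=\sum_nd_n$. The user pays $\sum_jd_{jn}(a_jf_j+b_j)$. Rounds and equilibria are defined as before.

Let $V_n(y_n)$ be the utility of user $n$ minus $\sum_jb_jd_{jn}$. This function is concave, with $V_n(0)=0$. For vectors indexed by links, put

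$$\langle u,v\rangle=\sum_ja_ju_jv_j,\qquad \|u\|^2=\langle u,u\rangle.$$

The payoffs and the aggregate surplus are then

$$\pi_n=V_n(y_n)-\langle d_n,f\rangle,\qquad W=\sum_nV_n(y_n)-\tfrac12\|f\|^2=\sum_n\pi_n+\tfrac12\|f\|^2. \tag{3}$$

The users of the last round play the game of [1] against a fixed *background load* $z$. This load can be absorbed into the intercepts, so that game always has a pure Nash equilibrium [1, Prop. 6]. The following lemma controls its dependence on $z$. It is an instance of the firm nonexpansiveness of resolvents of monotone operators [12].

*Lemma 2:* Suppose that Assumptions 1 and 2 hold. Let a fixed set of users play Nash equilibria against background loads $z$ and $z+\Delta z$, with resulting total loads $f$ and $f+\Delta f$. Then

$$\|\Delta f\|^2\le\langle\Delta z,\Delta f\rangle,\quad\text{that is,}\quad\|\Delta f-\tfrac12\Delta z\|\le\tfrac12\|\Delta z\|. \tag{4}$$

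*Proof:* In the first equilibrium, a small move of user $n$ toward a rate vector $\bar y$ with load $g$ is unprofitable. By concavity,

$$V_n(\bar y)-V_n(y_n)\le\langle g-d_n,f+d_n\rangle.$$

Take $\bar y$ to be the user's choice in the second equilibrium, and add the same inequality with the equilibria exchanged. This gives $\langle\Delta d_n,\Delta f\rangle\le-\|\Delta d_n\|^2\le0$. Now sum over $n$ and use $\sum_n\Delta d_n=\Delta f-\Delta z$. $\square$

*Theorem 3:* Suppose that Assumptions 1 and 2 hold, and that round $t$ contains $N_t$ users. On any network, every equilibrium satisfies

$$W\ge\frac23\,W^*\prod_{t=1}^{T-2}\frac1{4(N_t+1)}. \tag{5}$$

In particular, $W\ge\frac23W^*$ when $T\le2$.

*Proof:* We may assume $T\ge2$. Let $W_t^*$ be the maximal surplus when only the users of rounds $t,\dots,T$ may send. We first bound $W^*_{T-1}$ and then add the earlier rounds one at a time. Both steps sum deviation inequalities, in the manner of smoothness arguments [13]. We use the fact that nonnegative vectors $g_n$ with sum $G$ satisfy $\sum_n\|g_n\|^2\le\|G\|^2$.

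*Step 1: The last two rounds.* Let user $n$ belong to round $T-1$ or $T$. Let $\bar y$ be any rate vector for this user, let $g$ be its load, and put $\delta=g-d_n$. Suppose the user deviates to $(1-\varepsilon)y_n+\varepsilon\bar y$. The change $\Delta f$ in the final load satisfies (4) with $\Delta z=\varepsilon\delta$. For round $T-1$ this is Lemma 2, and for round $T$ we have $\Delta f=\varepsilon\delta$. Since the deviation is unprofitable,

$$\begin{aligned}\varepsilon\big[V_n(\bar y)-V_n(y_n)-\langle\delta,f\rangle\big]&\le\langle d_n+\varepsilon\delta,\Delta f\rangle\\&\le\tfrac\varepsilon2\big(\langle d_n,\delta\rangle+\|d_n\|\|\delta\|\big)+\varepsilon^2\|\delta\|^2.\end{aligned}$$

We have $\langle d_n,\delta\rangle+\|d_n\|\|\delta\|\le\frac12\|d_n+\delta\|^2$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ therefore gives

$$V_n(\bar y)\le\pi_n+\langle g,f\rangle+\tfrac14\|g\|^2.$$

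Apply this inequality to $\frac23\bar y$ and use $V_n(\frac23\bar y)\ge\frac23V_n(\bar y)$. We obtain

$$V_n(\bar y)\le\tfrac32\pi_n+\langle g,f\rangle+\tfrac16\|g\|^2. \tag{6}$$

Sum (6) over an allocation that attains $W^*_{T-1}$, and let $G$ be its total load. Since all $\pi_n\ge0$, (3) yields

$$W^*_{T-1}\le\tfrac32\sum_n\pi_n+\langle G,f\rangle-\tfrac13\|G\|^2\le\tfrac32\sum_n\pi_n+\tfrac34\|f\|^2=\tfrac32W. \tag{7}$$

*Step 2: Earlier rounds.* Let user $n$ belong to round $t\le T-2$, and let $\bar y$ have load $g$. Suppose the user deviates to $\bar y/4$, and let $e$ be the total load then sent in later rounds. The later users have nonnegative payoffs, so their values $V_m$ sum to at least $\|e\|^2$. It follows that $\|e\|^2/2\le W^*_{t+1}$.

The final load is at most $f+g/4+e$ in each coordinate. Since the deviation is unprofitable,

$$\begin{aligned}V_n(\bar y)&\le4\pi_n+\langle g,f\rangle+\tfrac14\|g\|^2+\|g\|\sqrt{2W^*_{t+1}}\\&\le4\pi_n+\langle g,f\rangle+\tfrac38\|g\|^2+4W^*_{t+1}.\end{aligned}$$

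Thus any allocation to round $t$ alone, with total load $G$, has surplus at most

$$4\sum_n\pi_n+\langle G,f\rangle-\tfrac18\|G\|^2+4N_tW^*_{t+1}\le4W+4N_tW^*_{t+1}.$$

Costs are superadditive, so $W^*_t\le4W+(4N_t+1)W^*_{t+1}$. If $W^*_{t+1}\le cW$ with $c\ge3/2$, this gives $W^*_t\le4(N_t+1)cW$. Induction from (7) proves (5). $\square$

Step 2 allows the later users to turn their entire traffic against each of the $N_t$ users in turn. We next show that they can do so in equilibrium.

## IV. NETWORKS WITH LARGE EFFICIENCY LOSS

All utilities in this section are linear. A user with utility $U(x)=vx$ is said to have *value* $v$.

*Theorem 4:* Let $T\ge3$, and let $m\ge4$ be a power of two. There is a $T$-round instance with linear utilities, zero intercepts, and at most $(T+2)m$ users that has an equilibrium with

$$0<W\le40000\left(\frac4{m-1}\right)^{T-2}W^*.$$

*Proof:* Put $K=m-1$ and $R=T-2$. The proof has three steps. We first make the last two rounds into a switch, which has constant surplus but can congest any one of $K$ links. We then add $R$ earlier rounds, each deterred by the next. Finally, we compare the surpluses.

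The switch uses the fact that several leaders can share the burden of entry deterrence in more than one way, as in Gilbert and Vives [14]. Enforcing earlier play by a choice among later equilibria is the idea behind [15].

*Step 1: The switch.* Let $I=\mathbb F_2^{\log_2m}$, and identify its nonzero elements with $1,\dots,K$. Let $S_j=\{i\in I:i\cdot j=1\}$; these are the supports of the Hadamard code. They satisfy $|S_j|=m/2$, and $|S_j\cap S_l|=m/4$ for $j\ne l$.

Take links $E_{R,1},\dots,E_{R,K}$ of slope 1. For each $i\in I$, take a link $B_i$ of slope $100/m$ and a link $D_i$ of slope $4/m$. The users of the last two rounds have one path each:

| User | Round | Path | Value |
|---|---|---|---|
| gate $i\in I$ | $T-1$ | $\{B_i,D_i\}$ | $690/m$ |
| partner $i\in I$ | $T-1$ | $\{B_i\}$ | $690/m$ |
| entrant $i\in I$ | $T$ | $\{B_i\}$ | $500/m$ |
| enforcer $j\le K$ | $T$ | $\{E_{R,j}\}\cup\{D_i:i\in S_j\}$ | $5$ |

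*Lemma 5:* For any background loads $z_j\ge0$ on the links $E_{R,j}$, this two-round game has equilibria $\sigma_0,\sigma_1,\dots,\sigma_K$ with the following properties. Under $\sigma_0$, no enforcer sends. Under $\sigma_j$ with $j\ge1$, the price of $E_{R,j}$ is at least $1/6$.

*Proof of Lemma:* Put $S_0=\emptyset$. Under $\sigma_j$, gate $i$ sends 2 if $i\in S_j$ and sends 3 otherwise. Its partner sends the amount that brings their total to 5.

Consider the last round. Against a load $L$ on $B_i$, the unique best response of entrant $i$ is $(5-L)^+/2$, which is zero here. Under $\sigma_0$, each enforcer faces a price of at least 6 and sends nothing.

Under $\sigma_j$ with $j\ge1$, the gates contribute 4 to the path price of enforcer $j$ and 5 to that of every other enforcer. The slopes on an enforcer's path sum to 3. It is therefore a Nash equilibrium for enforcer $j$ to send $(1-z_j)^+/6$ and for the others to send nothing. The price of $E_{R,j}$ is then $z_j+(1-z_j)^+/6\ge1/6$. After any other play in round $T-1$, let the last round play any Nash equilibrium.

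It remains to check a gate or partner, whose rate is some $x\in\{2,3\}$. Multiply its payoff by $m$, so that its value is 690. We account for the entrant's response on $B_i$:

- Raising its rate by $\delta$ increases its payment on $B_i$ by at least $(500+100x)\delta\ge700\delta$.
- Lowering its rate by $\delta$ saves at most $(500+50x)\delta\le650\delta$ on $B_i$.

A gate also pays for $D_i$. The enforcers share no links with the entrants, so Lemma 2 applies to the enforcers alone, on the $D$ and $E$ links. It shows that the change in the load of $D_i$ lies between zero and the gate's own change. Hence raising the rate does not reduce the payment on $D_i$. The load of $D_i$ is at most 4, so lowering the rate by $\delta$ saves at most $4(4+x)\delta\le28\delta$ there.

Since $650+28<690<700$, no deviation is profitable. $\square$

*Step 2: The earlier rounds.* For $t=1,\dots,R$, put

$$a_t=K^{t-R},\qquad v_t=2^{t-R}/6.$$

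For each $j=1,\dots,K$, let link $E_{t,j}$ have slope $a_t$; for $t=R$ these are the links above. Round $t$ consists of $K$ users $(t,j)$, each of value $v_t$. User $(1,j)$ has the single path $\{E_{1,j}\}$. For $t\ge2$, user $(t,j)$ has the $K$ paths $\{E_{t,j},E_{t-1,i}\}$, $i=1,\dots,K$. The total number of users is $RK+3m+K\le(T+2)m$.

We prescribe play recursively, for every history.

- Round 1 sends nothing.
- For $2\le t\le R$, round $t$ sends nothing if everyone in round $t-1$ followed the prescription. Otherwise, let $(t-1,i)$ be the deviator of least index, and let $z$ be the current load of $E_{t-1,i}$. Each user of round $t$ then uses only its path through $E_{t-1,i}$, at rate
$$x=(v_{t-1}-a_{t-1}z)^+/a_t. \tag{8}$$
- The last two rounds play $\sigma_0$ if everyone in round $R$ followed the prescription. Otherwise they play $\sigma_i$, where $(R,i)$ is the deviator of least index.

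Because $Ka_{t-1}=a_t$, the rates (8) make the price of $E_{t-1,i}$ equal to $\max\{v_{t-1},a_{t-1}z\}$. No user after round $t$ has access to that link.

Fix any history before round $t\le R$. If user $(t,j)$ alone deviates, then the final price of $E_{t,j}$ is at least $v_t$. This follows from (8) when $t<R$, and from Lemma 5 when $t=R$. Every path of this user contains $E_{t,j}$, so its payoff is at most zero.

If instead the whole round complies, no later user sends on $E_{t,j}$. A user who is told to send nothing has payoff zero. A user who is told to send $x>0$ faces the path price $a_tx+v_{t-1}\le2v_{t-1}=v_t$, so its payoff is nonnegative. Compliance is therefore optimal. Together with Lemma 5, this shows that the profile is an equilibrium.

*Step 3: The surpluses.* In equilibrium play, each gate sends 3, each partner sends 2, and no one else sends. Thus

$$W=690\cdot5-\frac{100\cdot5^2}2-\frac{4\cdot3^2}2=2182.$$

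Serving only round 1 shows that

$$W^*\ge K\frac{v_1^2}{2a_1}=\frac1{18}\left(\frac K4\right)^R.$$

Since $18\cdot2182<40000$, the theorem follows. $\square$

For $T=3$, every user in this example has a single path.

Let $\rho(N,T)$ be the infimum of $W/W^*$ over all equilibria of all $T$-round instances that satisfy Assumptions 1 and 2, have at most $N$ users, and have $W^*>0$.

*Corollary 6:* If $T\ge3$ and $N\ge4(T+2)$, then

$$\frac23\left(\frac{T-2}{5N}\right)^{T-2}\le\rho(N,T)\le40000\left(\frac{11(T+2)}N\right)^{T-2}. \tag{9}$$

Hence, as $N\to\infty$, we have $\rho(N,T)=\Theta(N^{-(T-2)})$ for each fixed $T\ge3$, and $\inf_T\rho(N,T)=2^{-\Theta(N)}$.

*Proof:* The numbers $4(N_t+1)$ in (5) have mean at most $4N/(T-2)+4\le5N/(T-2)$. The lower bound follows from the arithmetic–geometric mean inequality.

For the upper bound, apply Theorem 4 with the largest power of two $m\le N/(T+2)$. Then $m\ge4$ and $m-1\ge3m/4>3N/(8(T+2))$.

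For the last assertion, taking $T+2=\lfloor N/22\rfloor$ in (9) gives an exponentially small upper bound. Conversely, we may delete empty rounds, after which $4(N_t+1)\le8^{N_t}$. Then (5) gives $W\ge\frac23\,8^{-N}W^*$. $\square$

The equilibrium of Theorem 4 depends on the later users selecting among several continuation equilibria. Our last example needs no such coordination. In it, a second-round user profits from congesting some link, and strictly prefers one that already carries the most traffic.

*Theorem 7:* For every integer $k\ge9$, there is a three-round instance with linear utilities, affine marginal costs, and $N=k^3+2$ users that has an equilibrium, and in which every equilibrium satisfies

$$W\le\frac{7000}k\,W^*.$$

Rounds 2 and 3 contain one user each.

*Proof:* We describe the instance, analyze rounds 3, 2, and 1 in that order, and then bound the surplus. Let $j$ range over $1,\dots,k^3$. The links are as follows.

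| Link | Slope | Intercept |
|---|---|---|
| $E_j$ | $1$ | $24k$ |
| $P_j$ | $k/2$ | $12k-2$ |
| $A$ | $k/2$ | $24k+1$ |
| $H$ | $1/12$ | $0$ |

The users are as follows.

- In round 1, user $j$ has value $24k+1$ and the path $\{E_j\}$.
- The user in round 2 has value $24k$, the path $\{H\}$, and all the paths $\{E_j\}$.
- The user in round 3 has value $36k+3$, all the paths $\{E_j,P_j\}$ and $\{P_j,A\}$, and the path $\{A,H\}$. Net of intercepts, a unit of rate on these three kinds of path is worth $5$, $4$, and $12k+2$, respectively.

Let $x_j$ be the rate of first-round user $j$, and let $z_j\ge x_j$ be the load of $E_j$ after round 2. Write the second-round rate on $H$ as $12(12k+\xi)$, where $\xi\ge-12k$.

*Step 1: Round 3.* Write the last user's rates on its three kinds of path as $r_j/k$, $s_j/k$, and $w/k$. Put $\lambda=w+\sum_js_j$. This user's link loads determine its rates, so its payoff is a strictly concave quadratic. Its best response is therefore unique, continuous in $(z,\xi)$, and equivariant under permutations of the indices $j$. The optimality conditions are

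$$(1+2/k)r_j+s_j\ge5-z_j,\quad\text{with equality if }r_j>0; \tag{10}$$

$$r_j+s_j+\lambda\ge4,\quad\text{with equality if }s_j>0; \tag{11}$$

$$\lambda+w/(6k)\ge2-\xi,\quad\text{with equality if }w>0. \tag{12}$$

Let $\mu_j=z_j+r_j/k$ be the final load of $E_j$. First-round user $j$ has payoff $x_j(1-\mu_j)$. The second-round user has payoff $1728k^2-L$, where

$$L=12\xi^2+(12+\xi/k)\,w+\sum_j(z_j-x_j)\mu_j. \tag{13}$$

All terms in (13) are nonnegative. The function $L$ is continuous and is at least $12\xi^2+\sum_j(z_j-x_j)^2$. Hence a second-round best response exists for every $x$.

*Step 2: After every second-round best response, some $\mu_j$ exceeds 1.* This is clear if some $x_j>1$, so assume that all $x_j\le1$.

Consider the choice $\xi=0$, $z_1=3$, and $z_j=x_j$ for $j\ne1$. If $w>0$, then (12) gives $s_1\le\lambda<2$. By (11) we get $r_1+s_1>2$, and hence $r_1>0$. Equality in (10) then gives $r_1+s_1\le2$, a contradiction. So $w=0$. Also $r_1\le2$ by (10), and thus $L\le3(3+2/k)<10$.

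Every best response therefore has $L<10$, and in particular $|\xi|<1$. Suppose that it has $\mu_j\le1$ for all $j$, so that $z_j\le1$ for all $j$. Adding (10) and (12) gives

$$(1+2/k)(r_j+s_j+\lambda)\ge7-z_j-\xi\ge5.$$

Since $4(1+2/k)<5$, inequality (11) is strict, and so all $s_j=0$. Then $\lambda=w$, and (12) gives $w\ge(1+1/(6k))^{-1}$. Consequently

$$L\ge\frac{12-1/k}{1+1/(6k)}>10,$$

which is a contradiction.

*Step 3: After every second-round best response, $\mu_i>1$ for some $i$ that maximizes $x_i$.* Suppose not. By Step 2, there are then $i$ and $j$ with $x_i>x_j$ and $\mu_i\le1<\mu_j$.

Exchanging $z_i$ and $z_j$ exchanges $\mu_i$ and $\mu_j$, and leaves $w$ and the other $\mu_l$ unchanged. Lemma 2, applied to these two background loads, gives $(z_j-z_i)(\mu_j-\mu_i)>0$. Thus $z_j>z_i\ge x_i>x_j$, so the exchange is available to the second-round user. By (13), it lowers $L$ by $(x_i-x_j)(\mu_j-\mu_i)>0$. This contradicts optimality.

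*Step 4: Round 1.* If $x\ne0$, then by Step 3 some first-round user has a negative payoff. Hence $x=0$ in every equilibrium.

Conversely, combine $x=0$ with any choice of best responses in rounds 2 and 3. A lone deviator in round 1 is the unique maximizer of $x_i$, so its payoff is negative by Step 3. This profile is therefore an equilibrium.

*Step 5: The surpluses.* Let $x=0$, and measure values net of intercepts. Second-round traffic on the links $E_j$ is worth nothing. Traffic through $H$ is worth at most $24k$ per unit. All other traffic crosses some $P_j$ and is worth at most 5 per unit. Ignoring the quadratic costs of the remaining links, we get

$$W\le\max_{q\ge0}\Big(24kq-\frac{q^2}{24}\Big)+k^3\max_{q\ge0}\Big(5q-\frac{kq^2}4\Big)=3456k^2+25k^2.$$

Giving rate 1 to each first-round user and nothing to the others shows that $W^*\ge k^3/2$. Hence $W/W^*\le6962/k$. $\square$

The proof that $x=0$ does not use simultaneity within round 1. The same bound therefore holds for every equilibrium if the first $k^3$ users arrive one at a time.

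## V. CONCLUSION

We have considered marginal cost pricing of path rates, with affine marginal costs, when users commit to their rates in rounds. The 2/3 guarantee of [1] extends to two rounds, because the last round's response to earlier traffic is firmly nonexpansive. With three rounds, a small amount of early traffic can redirect a large amount of later traffic. For fixed $T$, each round beyond the second then costs a factor of order $N$ in the worst case. For linear utilities this is purely a network effect, since a single link keeps the bound 2/3.

Two questions remain open. We have not determined the single-link constant for general concave utilities when $T\ge3$. Also, among three-round instances that have an equilibrium, our bounds place the worst case efficiency of the *best* equilibrium only between $\Omega(N^{-1})$ and $O(N^{-1/3})$.
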